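# On the best potential for swap local search in the capacitated max-k-cut problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much swap local search for the capacitated max-k-cut problem can gain by descending a potential other than the uncut weight. A potential here is any function of the total edge weights within and between the subsets, and it may depend on the subset sizes. We show that the best worst case ratio is exactly $\sqrt2-1$ for every $k\ge2$. Started with sizes that are as equal as the capacities allow, a pseudo-polynomial algorithm with a linear potential attains this ratio for all capacities. No potential, linear or not, guarantees more at all of its local optima for all capacities, even if any fixed number of vertices may move at once. With the same starting sizes, the usual swap algorithm has ratio exactly $1/3$. When $k=2$, or when no subset holds more than half of the vertices, we also determine the best ratio of a linear potential for each vector of size proportions.

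**Keywords:** Approximation ratio; locality gap; max-k-cut problem; non-oblivious local search.

## INTRODUCTION

In the capacitated max-k-cut problem, the vertices of an edge-weighted graph are distributed among $k$ subsets of bounded sizes so as to maximize the weight of the edges between different subsets. Ageev & Sviridenko (2004) obtained the ratio $1/2$ for given sizes of parts by rounding a linear program. For $k=2$, semidefinite programming gives $0.858-\epsilon$ (Raghavendra & Tan, 2012; Makarychev *et al.*, 2025).

The simplest method for the problem is to swap pairs of vertices, and less is known about it. For equal sizes it has ratio $1-1/k$ (Gaur & Krishnamurti, 2005). For $k=2$ and given sizes, the ratio $1/3$ follows from the work of Lee *et al.* (2010) on symmetric submodular functions. To handle unequal capacities, Gaur *et al.* (2008) multiplied the terms of the swap test by the subset sizes, but the resulting algorithm can cycle (Gaur *et al.*, 2011). Wu & Zhu (2014) restored termination by removing the multipliers. They proved the ratio $\frac{t(k-1)}{2(s-1)+t(k-1)}$, where $t$ and $s$ are the smallest and largest subset sizes. For fixed $k$ this bound tends to zero as $s/t$ grows.

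This leaves a natural question. Can the sizes be put back into the swap test so that it terminates, and how much is gained by the best way of doing so? We consider all algorithms that descend a function of the weights within and between the subsets. Let $p_i$ be the fraction of the vertices in the $i$-th subset, with the sizes chosen as equal as the capacities allow. We prove the following.

- A suitable linear potential has ratio at least $\max\{\sqrt2-1,\ 1-\sum_i p_i^2\}$ (Theorem 2).
- For every $k\ge 2$, no potential has a ratio above $\sqrt2-1$ for all capacities, even with moves of any fixed number of vertices (Theorem 4).
- If $k=2$ or all $p_i\le1/2$, the bound of Theorem 2 is the best possible for linear potentials at those proportions (Theorem 5).
- The algorithm of Wu & Zhu (2014), started with these sizes, has worst case ratio exactly $1/3$ for every $k\geq 2$. We also find its exact ratio in three ranges of proportions (Theorems 3 and 6).

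To our knowledge these are the first guarantees for swap search that stay bounded away from zero over all $k$ and all capacities. They do not improve the ratios obtained by linear and semidefinite programming. Theorem 4 shows that the local optima of these potentials cannot match those ratios.

Guiding a local search by an auxiliary objective is the non-oblivious method of Khanna *et al.* (1998); see also Filmus & Ward (2014). Cohen-Addad *et al.* (2022) proved lower bounds for a parametric family of potentials for k-median. Theorem 4 covers arbitrary functions of the weights within and between subsets, and it is proved by constructing a set of weight matrices that the search cannot leave. The averaging in Lemma 2 is in the spirit of Grover (1992).

## LOCAL SEARCH ALGORITHM

Let $G=(V,E)$ have $n\ge k\ge2$ vertices and positive integer edge weights $w(u,v)$ of total $W>0$. Put $w(u,v)=0$ for non-edges. The capacities are positive integers $S_1,\dots,S_k$ with sum at least $n$.

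Write $w(A)$ for the weight inside a set $A$, and $w(A,B)$ for the weight between disjoint sets $A$ and $B$. Write $w_{uA}$ for the weight from $u$ to $A$. Let $d(u)=w_{uV}$ and $d(A)=\sum_{u\in A}d(u)$. For a partition $V_1,\dots,V_k$, put
$$W_{ii}=w(V_i),\qquad W_{il}=w(V_i,V_l),\qquad ALG=\sum_{i<l}W_{il}.$$
The optimal value is $OPT$.

A *potential* is a real function $\Phi$ of the matrix $(W_{il})$. It may depend on $k$ and on the subset sizes, but not otherwise on the graph. It is *linear* if $\Phi=\sum_{i\le l}c_{il}W_{il}$, and then we put $c_{li}=c_{il}$. A partition is *$\Phi$-stable* if no swap of two vertices decreases $\Phi$.

Throughout the paper
$$a=\sqrt2-1,\qquad\text{so that}\qquad a^2+2a=1,\quad 1/a=2+a.$$

**Initialization.** Put one vertex in each subset. Add the remaining vertices one at a time, each to a smallest subset that is not full. Renumber so that the sizes satisfy $n_1\ge\dots\ge n_k$. Let $p_i=n_i/n$, $\sigma=\sum_ip_i^2$ and $m=n-n_1$, and define
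$$\Phi^*=\sum_{i=1}^kW_{ii}+\sum_{i=1}^kp_i\,d(V_i),\qquad \Phi_b=W_{11}+b\sum_{l=2}^kW_{ll}\quad(b>0).$$
Take $\Phi=\Phi^*$ if $1-\sigma\ge a$, and $\Phi=\Phi_a$ otherwise.

**Iterative step.** While some swap of two vertices in different subsets decreases $\Phi$, perform one.

**Termination.** Return the resulting $\Phi$-stable partition.

We call the sizes produced by the initialization *balanced*. The property we use is that $n_l=S_l$ whenever $n_l\le n_1-2$.

**Remark 1.** The algorithm of Wu & Zhu (2014) descends $\Phi_1=W-ALG$. Some control of the initial sizes is necessary, because swaps never change them. For example, with capacities $(n,n)$ and sizes $(n-1,1)$, the complete graph gives a ratio of order $1/n$.

**Lemma 1.** For a linear potential, swapping $u\in V_i$ and $v\in V_l$ changes $\Phi$ by
$$\Delta=\sum_{j=1}^k(c_{lj}-c_{ij})(w_{uV_j}-w_{vV_j})-(c_{ii}+c_{ll}-2c_{il})\,w(u,v).\tag{1}$$

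**Proof.** The sum accounts correctly for every edge with exactly one end in $\{u,v\}$. The edge $[u,v]$ keeps its coefficient, and the last term removes its contribution to the sum. ∎

In particular, for $\Phi_b$ and for $u\in V_1$, $v\in V_l$,
$$\Delta=\mu_l(v)-\mu_l(u)-(1+b)w(u,v),\qquad\text{where }\ \mu_l(z)=w_{zV_1}-b\,w_{zV_l}.\tag{2}$$
If $i,l\ge2$ are distinct, a $\Phi_b$-stable partition satisfies
$$w_{uV_i}+w_{vV_l}\le w_{uV_l}+w_{vV_i}\qquad(u\in V_i,\ v\in V_l).\tag{3}$$
When $b=1$ this holds for all $i\ne l$. Summing (3) over $u$ and $v$, as in Wu & Zhu (2014), gives
$$2n_lW_{ii}+2n_iW_{ll}\le(n_i+n_l)W_{il}.\tag{4}$$

**Remark 2.** For $k=2$ and $n_1,n_2\ge2$, a terminating linear swap test is never stronger than a linear potential. Let $x_j$ and $y_j$ be the weights from $u\in V_1$ and from $v\in V_2$ to $V_j\setminus\{u,v\}$. Suppose that the pair may be swapped when
$$\alpha_1x_1+\alpha_2x_2+\beta_1y_1+\beta_2y_2+\kappa w(u,v)>0.$$
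If $\alpha_j+\beta_j>0$, then two unit edges joining $u$ and $v$ to a third vertex in $V_j$ allow the pair to be swapped forever. If $\kappa>0$, the single edge $[u,v]$ does the same. So for a test that always terminates, the left side is at most $\alpha_1(x_1-y_1)+\alpha_2(x_2-y_2)$. This is the decrease of $\alpha_1W_{11}-\alpha_2W_{22}$, and hence the test stops at every stable partition of that potential. The test of Gaur *et al.* (2008) has $\alpha_1+\beta_1=n_1-n_2$.

**Theorem 1.** The algorithm terminates after $O(nW+W^2)$ swaps, each found with $O(n^2)$ arithmetic operations.

**Proof.** The quantity $n\Phi^*$ is an integer in $[0,3nW]$. The potential $\Phi_a$ is determined by two integers in $[0,W]$, so it takes at most $(W+1)^2$ values. Given the numbers $w_{zV_j}$, each pair is tested with $O(1)$ operations, and comparisons involving $\sqrt2$ are made exactly by squaring. ∎

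## WORST CASE BOUND

We first show that $\Phi^*$ guarantees the expected value of a random partition with the given sizes.

**Lemma 2.** Every $\Phi^*$-stable partition satisfies $ALG\ge\frac{n}{n-1}(1-\sigma)W$.

**Proof.** Put $\phi(u,j)=w_{uV_j}+p_jd(u)$. For $u\in V_i$ and $v\in V_l$ with $i\ne l$, stability means
$$\phi(u,l)+\phi(v,i)-\phi(u,i)-\phi(v,l)\ge2w(u,v).$$
For $i=l$ the left side is zero. Let $i(u)$ be the index of the subset containing $u$. Summing over all ordered pairs $(u,v)$ gives
$$2n\Big(\sum_u\sum_jp_j\phi(u,j)-\sum_u\phi(u,i(u))\Big)\ge4\,ALG.$$
The first sum in the bracket is $\sum_jp_jd(V_j)+2\sigma W$. The second is $\sum_jp_jd(V_j)+2(W-ALG)$. Hence $n\,(ALG-(1-\sigma)W)\ge ALG$. ∎

When one subset is very large, $OPT$ can be much smaller than $W$, and we must compare with an optimal partition $O_1,\dots,O_k$. For $l\ge2$ let
$$Q_l=V_1\cap O_l,\qquad X_l=V_l\cap O_l,\qquad P_l=V_l\setminus O_l.$$
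Let $F_l$ be the weight of the edges inside $V_1$ that have an end in $Q_l$.

**Lemma 3.** If the partition is $\Phi_a$-stable, $n_l\le an_1$ and $|O_l|\le n_l$, then
$$F_l+w(P_l,X_l)+2a\,w(P_l)\le\sqrt2\,W_{1l}+a\,w(Q_l,X_l).\tag{5}$$

**Proof.** We drop the index $l$ from $P,Q,X,\mu$. Let $\lambda=\min_{v\in V_l}\mu(v)$. By (2), $\mu(u)\le\lambda$ for all $u\in V_1$.

Suppose that $\lambda<0$. Summing $\mu$ over $V_1$ and over $V_l$ gives
$$2W_{11}-aW_{1l}\le\lambda n_1\le\frac{\lambda n_l}{a}\le\frac{W_{1l}}{a}-2W_{ll}.$$
Since $a+1/a=2\sqrt2$, we get $W_{11}+W_{ll}\le\sqrt2\,W_{1l}$. This implies (5), because $2a<1$.

Suppose that $\lambda\ge0$. We have $|Q|\le n_l-|X|=|P|$, and $\mu\ge0$ on $X$. Therefore
$$\sum_{u\in Q}\mu(u)\le\sum_{v\in P}\mu(v)+(1+a)\sum_{v\in X}\mu(v).$$
The three sums satisfy
$$\sum_{Q}\mu\ge F_l-a\,w(P,V_1)-a\,w(Q,X),$$
$$\sum_{P}\mu=w(P,V_1)-a\,w(P,X)-2a\,w(P),$$
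$$\sum_{X}\mu\le w(X,V_1)-a\,w(P,X).$$
Now (5) follows from $a+a(1+a)=1$, $1+a=\sqrt2$ and $w(P,V_1)+w(X,V_1)=W_{1l}$. ∎

**Theorem 2.** For all $k\geq 2$ and all capacities, the algorithm returns a partition with
$$ALG\ge\max\{\sqrt2-1,\ 1-\sigma\}\cdot OPT.$$

**Proof.** If $1-\sigma\ge a$, apply Lemma 2. Suppose that $1-\sigma<a$. Then $p_1\ge\sigma>1/2$ and $2p_1(1-p_1)\le1-\sigma<a$. Hence $p_1>1/\sqrt2$, that is, $m<an_1$.

For $l\ge2$ we obtain $n_l<an_1$ and $n_1-n_l>\sqrt2\,n_l>1$. The sizes are balanced, so $|O_l|\le S_l=n_l$. Thus Lemma 3 applies to every $l\ge2$.

Let $H_l$ be the weight of the edges inside $P_l$ that the optimal partition cuts. We divide the edges of the optimal cut into three groups.

- Those also cut by the algorithm weigh at most $ALG-\sum_{l\ge2}w(Q_l,X_l)$.
- Those inside $V_1$ weigh at most $\sum_{l\ge2}F_l$.
- Those inside $V_l$, for $l\ge2$, weigh $w(P_l,X_l)+H_l\le w(P_l,X_l)+2a\,w(P_l)+(1-2a)H_l$.

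Adding these bounds and using (5), we obtain
$$OPT\le ALG+\sqrt2\sum_{l\ge2}W_{1l}+(1-2a)\sum_{l\ge2}H_l.\tag{6}$$

For $l\ge3$, inequality (4) with $i=2$ gives $H_l\le W_{ll}\le W_{2l}$.

An edge counted in $H_2$ has no end in $O_2$, so it has an end in $V_2\cap O_l$ for some $l\ge3$. Since $|O_l|\le n_l$, the vertices of $V_2\cap O_l$ can be matched to distinct vertices of $V_l$. Summing (3) over this matching gives
$$\sum_{u\in V_2\cap O_l}w_{uV_2}\le2W_{2l}.$$
Consequently $\sum_{l\ge2}H_l\le3\sum_{l\ge3}W_{2l}$. Since $3(1-2a)<\sqrt2$, inequality (6) gives $OPT\le(1+\sqrt2)ALG$. ∎

**Corollary 1.** For $0<\epsilon<1$, the ratio $(1-\epsilon)\max\{\sqrt2-1,1-\sigma\}$ is attained in time polynomial in the input size and $1/\epsilon$.

**Proof.** We use the standard scaling (see Orlin *et al.*, 2004). The largest weight $w_{\max}$ is at most $OPT$. Round all weights down to multiples of $\epsilon w_{\max}/n^2$, which changes every cut by at most $\epsilon\,OPT$. In these units the total weight is at most $n^4/\epsilon$. Apply Theorems 1 and 2. ∎

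For comparison, we next bound the ratio of the usual swap algorithm. Put
$$\gamma_l=\max\Big\{\frac{n_l}{n_l+m},\ \frac{2n_l}{n_1+n_l}\Big\},\qquad\gamma=\sum_{l=2}^k\gamma_l.$$

**Theorem 3.** Every $\Phi_1$-stable partition with balanced sizes satisfies
$$\frac{ALG}{OPT}\ge\frac{\gamma}{1+\gamma}\ge\frac13.$$

**Proof.** Let $F$ be the weight of the edges inside $V_1$ that the optimal partition cuts. We claim that
$$W_{1l}\ge\gamma_lF+W_{ll}\qquad(l\ge2).\tag{7}$$
If $\gamma_l=2n_l/(n_1+n_l)$, this follows from (4).

Otherwise $n_1>2m+n_l$. Then all subsets other than $V_1$ are full, so $|V\setminus O_1|\le m$. Choose $Q\subseteq V_1$ of size $m$ containing $V_1\setminus O_1$. Summing (3) over $u\in Q$ and $v\in V_l$ gives $n_lF+2mW_{ll}\le(n_l+m)W_{1l}$, which implies (7).

For distinct $j,l\ge2$ we have $n_j\le\min\{n_1,m\}$, so $2n_l/(n_j+n_l)\ge\gamma_l$. Thus (4) gives $W_{jl}\ge\gamma_lW_{jj}+\gamma_jW_{ll}$. Adding these inequalities to (7), and using $\gamma_l\le1$, we get
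$$ALG\ge\gamma F+\sum_{l\ge2}(1+\gamma-\gamma_l)W_{ll}\ge\gamma\Big(F+\sum_{l\ge2}W_{ll}\Big)\ge\gamma\,(OPT-ALG).$$
Finally, $\gamma\ge\sum_{l\ge2}n_l/(2m)=1/2$. ∎

## TIGHTNESS OF THE BOUNDS

In this section the capacities sum to $n$, so all feasible partitions have the same sizes.

**Theorem 4.** For all $k\ge2$, $r\ge2$ and $\epsilon>0$ there are capacities with the following property. For every potential $\Phi$ there are a graph and a feasible partition such that
$$ALG\le(\sqrt2-1+\epsilon)\,OPT,$$
and no feasible reassignment of at most $r$ vertices decreases $\Phi$.

**Proof.** We define a finite set of admissible matrices $(W_{il})$. We then realize each of them by a poor partition whose neighbors all have admissible matrices. An admissible matrix that minimizes $\Phi$ gives the required example.

*Parameters.* Fix $0<\delta\le1/50$. Let $M$ be a large integer, and put
$$N=M^2,\quad n_1=N+M^3,\quad n_2=N+M,\quad n_3=\dots=n_k=1,\quad L=n^4,\quad D=10L/M.$$
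The capacities are the numbers $n_i$. Asymptotic notation refers to $M\to\infty$ with $k,r,\delta$ fixed, and is uniform over all admissible matrices.

*Admissible matrices.* For $B\subseteq V$, put $C_B=w(B,V\setminus B)$ and $I_B=w(B)$, and define
$$\lambda_B=\frac{(1-2\delta)C_B-2aI_B}{N},\qquad\nu_B=\frac{C_B+L/2}{N},$$
$$\Psi_1(B)=C_B+(1-a)I_B-(|B|-n_2)\lambda_B,$$
$$\Psi_2(B)=C_B+2I_B-(|B|-n_2)\nu_B.$$
A *merge* of a partition is the union of $V_2$ with any subfamily of the singletons $V_3,\dots,V_k$. The values of $\Psi_1$ and $\Psi_2$ on a merge are determined by the matrix $(W_{il})$ and the subfamily.

Call a symmetric matrix of nonnegative integers *admissible* if

(i) $\sum_{i\le l}W_{il}=10L$;

(ii) $W_{ll}=0$ and $\sum_iW_{il}\le D$ for all $l\ge3$;

(iii) $\Psi_1(B)\le(2-a)L$ and $\Psi_2(B)\le3L$ for every merge $B$.

The admissible matrices form a finite set. It is nonempty, since we may take $W_{11}=10L$ and all other entries zero.

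*The graph.* Fix an admissible matrix, and write $C=W_{12}$ and $I=W_{22}$. Condition (iii) for $B=V_2$ gives
$$C+(1-a)I\le(2-a)L,\qquad C+2I\le3L.\tag{8}$$
Define
$$h=\min\{I,\,1.1C\},\qquad g=\lfloor ah+\delta C\rfloor,\qquad f=\big\lceil\max\{(1+a-3\delta)C-h,\ L/4\}\big\rceil.$$
For large $M$ we have $0\le g\le C$ and $f<3L<W_{11}$.

Split $V_1=Q\cup R$ and $V_2=P\cup X$ with $|P|=|Q|=N$, $|X|=M$ and $|R|=M^3$. Distribute the following totals over the indicated vertex pairs, as evenly as integers allow.

| Pairs | $X\times P$ | $P\times Q$ | $Q\times R$ | $R\times X$ | inside $R$ | $V_i\times V_l$ ($i<l$, $l\ge3$) |
|---|---|---|---|---|---|---|
| Total | $I$ | $C-g$ | $f$ | $g$ | $W_{11}-f$ | $W_{il}$ |

The partition has the prescribed matrix. Every edge with an end in $V_1\cup V_2$ has weight $O(L/M^3)=o(L/N)$. Up to errors $o(L/N)$, the pair $(w_{zV_1},w_{zV_2})$ equals
$$\Big(\frac gM,\frac IM\Big)\text{ on }X,\qquad\Big(\frac{C-g}N,\frac IN\Big)\text{ on }P,\qquad\Big(\frac fN,\frac{C-g}N\Big)\text{ on }Q,\qquad(0,0)\text{ on }R.\tag{9}$$
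In particular, every vertex has degree at most $D$.

Exchanging $P$ and $Q$ gives a feasible partition, so
$$OPT\ge C+I+f\ge\max\{(2+a-3\delta)C,\ L/4\}.$$
Since $ALG\le C+kD=C+o(L)$, we obtain
$$\frac{ALG}{OPT}\le\frac1{2+a-3\delta}+o(1).$$
This is at most $a+\epsilon$ when $\delta$ is small and $M$ is large.

*The neighbors are admissible.* Consider a feasible reassignment of at most $r$ vertices. Condition (i) is preserved, and so is (ii), because all degrees are at most $D$.

Let $B'$ be a merge of the new partition. Let $B$ be the merge of the old partition that agrees with $B'$ on $V_3\cup\dots\cup V_k$. Then $B'$ arises from $B$ by adding a set $A^+\subseteq V_1$ and removing a set $A^-\subseteq V_2$, where $|A^+|+|A^-|\le r$. We may assume that $B'\ne B$.

Write $\lambda=\lambda_{V_2}$, $\nu=\nu_{V_2}$ and $\mu(z)=w_{zV_1}-a\,w_{zV_2}$. The sets $B$ and $B'$ differ from $V_2$ in $O(1)$ vertices. Hence their cut weights are $C+o(L)$ and their inner weights are $I+o(L)$. It follows that $\lambda_B,\lambda_{B'}=\lambda+o(L/N)$ and $\nu_B,\nu_{B'}=\nu+o(L/N)$.

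Adding a vertex $z$ to a set $A$ increases $C_A+(1-a)I_A$ by $w_{z,V\setminus A}-a\,w_{zA}$, and increases $C_A+2I_A$ by $d(z)$. Since single edges at vertices of $V_1\cup V_2$ weigh $o(L/N)$, we get
$$\Psi_1(B')-\Psi_1(B)=\sum_{u\in A^+}(\mu(u)-\lambda)+\sum_{v\in A^-}(\lambda-\mu(v))+o(L/N),\tag{10}$$
$$\Psi_2(B')-\Psi_2(B)=\sum_{u\in A^+}(d(u)-\nu)+\sum_{v\in A^-}(\nu-d(v))+o(L/N).\tag{11}$$

Suppose that $\Psi_1(B')>(2-a)L$. Then the first inequality in (8) is tight up to $o(L)$. Together with the second, this gives $I\le L+o(L)$ and $C\ge L-o(L)$. Hence $h=I$ and $f=\lceil(1+a-3\delta)C-I\rceil$. By (9) and $1-a^2=2a$, up to errors $o(L/N)$ the function $\mu$ equals
$$\frac{\delta C}{M}\text{ on }X,\qquad\lambda+\frac{\delta C}N\text{ on }P,\qquad\lambda-\frac{(1-a)\delta C}N\text{ on }Q,\qquad0\text{ on }R.$$
Moreover $L/(10N)\le\lambda\le2L/N$. So for large $M$, every summand in (10) is at most $-\delta L/(2N)$. Thus $\Psi_1(B')<\Psi_1(B)\le(2-a)L$, a contradiction.

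Suppose that $\Psi_2(B')>3L$. Then the second inequality in (8) is tight up to $o(L)$. Together with the first, this gives $I\ge L-o(L)$ and $C\le L+o(L)$. Hence $h\ge C-o(L)$, and
$$f\le aL+o(L),\qquad I-g\ge(1-a-\delta)L-o(L).$$
By (9), for large $M$ the degrees are at most $(C+0.42L)/N$ on $V_1$ and at least $(C+0.56L)/N$ on $V_2$. So every summand in (11) is at most $-L/(20N)$. Thus $\Psi_2(B')<\Psi_2(B)\le3L$, again a contradiction.

Condition (iii) is therefore preserved. The choice of $\delta$ and $M$ did not involve $\Phi$. Applying the construction to an admissible matrix that minimizes $\Phi$ completes the proof. ∎

We now fix positive rational proportions $p=(p_1,\dots,p_k)$ with $p_1\ge\dots\ge p_k$. Let $\Phi$ be a linear potential whose coefficients may depend on $p$ but not on $n$. Define $\rho(\Phi,p)$ as the infimum of $ALG/OPT$ over all $n$, all graphs with capacities $p_in$, and all $\Phi$-stable feasible partitions.

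The examples below have large $n$, and their stability rests on strict inequalities or on swaps that leave the potential identically unchanged. We may therefore describe them with real parameters, pass to nearby rationals, and scale the weights to integers. A *block* of weight $\omega$ between two vertex classes is a complete bipartite graph with equal edge weights summing to $\omega$. If class sizes are proportional to $n$, a single edge of a block weighs $O(1/n^2)$. A gap of order $1/n$ between $\mu_l(v)$ and $\mu_l(u)$ then decides the sign of (2).

**Lemma 4.** Let $b>0$, $0<x<p_1$ and $0\le y_l\le p_l$ for $l\geq2$. Put
$$\lambda_l=\frac1{\min\{x+by_l,\ p_1-x+b(p_l-y_l)\}},\qquad\Gamma=\sum_{l\ge2}\lambda_lp_l.$$
Suppose that either (a) $x=\sum_{l\geq 2}y_l$, or (b) $p_1\le1/2$, $x=p_1/2$ and $y_l=p_l/2$ for all $l\geq2$. Then $\rho(\Phi_b,p)\le\Gamma/(1+\Gamma)$.

**Proof.** Split $V_1=Q\cup R$ and $V_l=P_l\cup X_l$, with $|Q|=xn$ and $|P_l|=y_ln$. Use blocks of weight $1-\delta$ on $Q\times R$, of weight $\lambda_ly_l$ on $P_l\times Q$, and of weight $\lambda_l(p_l-y_l)$ on $X_l\times R$. Then $n\mu_l=\lambda_l$ on $V_l$. On $Q$ and $R$ respectively, $n\mu_l$ equals
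$$\frac{1-\delta-b\lambda_ly_l}{x}<\lambda_l,\qquad\frac{1-\delta-b\lambda_l(p_l-y_l)}{p_1-x}<\lambda_l.$$
Swaps not involving $V_1$ leave $\Phi_b$ unchanged. So the partition is stable for large $n$, with $ALG=\Gamma$ and $W=\Gamma+1-\delta$.

It remains to show that $OPT=W$, after which we let $\delta\to0$. Put $P=\bigcup P_l$ and $X=\bigcup X_l$. The sets $R\cup P$, $Q\cup X$ and $P\cup X$ are independent. In case (a), take $O_1=R\cup P$ and divide $Q\cup X$ among the other subsets.

In case (b), we have $|P|=|X|\ge p_1n/2$. Let $j$ be least with $p_2+\dots+p_j\ge p_1/2$; this sum is at most $p_1$. Fill the first subset with $Q$ and vertices of $X$. Fill subsets $2,\dots,j$ with $R$ and vertices of $P$. Fill the others with the rest of $P\cup X$. Every edge is then cut. ∎

**Theorem 5.** If $k=2$ or $p_1\le1/2$, then
$$\max_{\Phi\text{ linear}}\rho(\Phi,p)=\max\{\sqrt2-1,\ 1-\sigma\}.$$

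**Proof.** Both $\Phi^*$ and $\Phi_a$ are linear, with coefficients depending only on $p$. So Theorem 2 gives the lower bound.

*The case $p_1\le1/2$.* Take an even number of equally spaced points on a circle, and divide them into $k$ arcs in the proportions $p_i$. Antipodal points lie in different arcs. Replace each point by a cluster of $N$ vertices, and join antipodal clusters completely. The arcs give a feasible partition that cuts all edges.

Now put $p_jN$ vertices of every cluster into $V_j$. Give each edge between $V_i$ and $V_j$ the weight $1-\delta c_{ij}$, where $\delta>0$ is small and $i=j$ is allowed. By (1), swapping $u\in V_i$ and $v\in V_l$ changes $\Phi$ by
$$\delta N\sum_jp_j(c_{lj}-c_{ij})^2-(c_{ii}+c_{ll}-2c_{il})\,w(u,v).$$
If rows $i$ and $l$ of $(c_{ij})$ are equal, every such swap leaves $\Phi$ unchanged. Otherwise the change is positive for large $N$. Thus the partition is stable, and $ALG/OPT\to1-\sigma$ as $\delta\to0$.

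*The case $k=2$.* Subtracting $c_{12}W$, we may write $\Phi=\alpha W_{11}+\beta W_{22}$. If $\min\{\alpha,\beta\}\le0$, take a single edge inside the subset with the smaller coefficient. This partition is stable and has $ALG=0$. So we may assume that $\Phi=\Phi_b$ with $b>0$.

Put $q=p_2/p_1$ and $b_0=\max\{a,q\}\le1$. The function $2b/(1+b)^2$ increases on $(0,1]$, and
$$\frac{2b_0}{(1+b_0)^2}=\max\{a,\,2p_1p_2\}=\max\{a,\,1-\sigma\}.$$

Suppose that $b\ge b_0$. Apply Lemma 4(a) with $x=y_2=\min\{p_2,\ (p_1+bp_2)/(2+2b)\}$. This gives
$$\Gamma=\max\Big\{\frac1{1+b},\ \frac{2q}{1+bq}\Big\}.\tag{12}$$
Both terms are at most $2b_0/(1+b_0^2)$, the first because $b_0\ge a$ and the second because $b_0\ge q$. Hence $\Gamma/(1+\Gamma)\le2b_0/(1+b_0)^2$.

Suppose that $b<b_0$. Split $V_1=Q\cup R$ and $V_2=P\cup X$ with $|P|=|Q|=p_2n/2$. Use blocks of weight $1$ on $X\times P$, of weight $b+\delta$ on each of $P\times Q$ and $X\times R$, and of weight $b^2$ on $Q\times R$. Then $\mu_2>0$ on $V_2$ and $\mu_2<0$ on $V_1$, so the partition is stable for large $n$. Exchanging $P$ and $Q$ cuts all edges. As $\delta\to0$, the ratio tends to $2b/(1+b)^2\le2b_0/(1+b_0)^2$. ∎

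**Theorem 6.** We have $\rho(\Phi_1,p)=\gamma/(1+\gamma)$ in each of the following cases: $k=2$; $p_1\le1/2$; or $p_1\ge2(1-p_1)+p_2$. For every $k\geq2$, $\inf_p\rho(\Phi_1,p)=1/3$.

**Proof.** Theorem 3 gives the lower bounds. For the upper bounds, use Lemma 4 with $b=1$.

- If $k=2$, formula (12) gives $\Gamma=\max\{1/2,\,2p_2\}=\gamma$.
- If $p_1\le1/2$, case (b) gives $\Gamma=\sum_{l\ge2}2p_l/(p_1+p_l)=\gamma$.
- If $p_1\ge2(1-p_1)+p_2$, case (a) with $x=1-p_1$ and $y_l=p_l$ gives $\Gamma=\sum_{l\ge2}p_l/(p_l+1-p_1)=\gamma$.

In the last case, fix $p_2=1/5$ and let $p_3,\dots,p_k\to0$. Then $\gamma\to1/2$. ∎

For example, take $p=(\frac12,\frac14,\frac14)$. The bound of Wu & Zhu (2014) tends to $1/3$ as $n$ grows, and the exact ratio of their algorithm is $4/7$. The potential $\Phi^*$ has ratio $5/8$, which no linear potential exceeds.

The constants $\sqrt2-1$ and $1/3$ are exact for every $k$ as worst cases over the capacities. For $k\ge3$ and a prescribed $p$ with $p_1>1/2$, we have not determined the best linear potential. The examples in this section concern the worst local optimum, so they do not exclude gains from a carefully chosen starting partition.
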